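# Online Correlation Clustering with Logarithmic Recourse: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering asks for a partition of a signed graph that contradicts as few signs as possible. Cohen-Addad, Lattanzi, Maggiori and Parotsidis showed that, when the nodes arrive online, a constant approximation can be maintained while every node changes cluster only $O(\log n)$ times. We give a short, self-contained proof of this theorem. The algorithm records dense sets whose sizes are powers of two, and each node follows the largest recorded set that admits it. The bound of $1+\log_2 n$ changes per node is almost immediate. The approximation guarantee follows from two counting lemmas about a single, fixed graph.

## 1. Introduction

Many clustering tasks start from pairwise judgements: two items look alike, or they do not. Correlation clustering (Bansal et al., 2004) encodes these judgements as the positive and negative edges of a complete graph. A partition pays one unit for each positive edge that it cuts and for each negative edge that it keeps within a part.

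When the nodes arrive one by one and decisions are final, no competitive ratio better than $\Omega(n)$ is possible (Mathieu et al., 2010). Cohen-Addad et al. (2022) proved that a little recourse removes this obstacle. Their deterministic algorithm is $O(1)$-competitive at all times and reassigns each node $O(\log n)$ times, which they also showed to be optimal.

That algorithm has two layers. It recomputes the Agreement clustering of Cohen-Addad et al. (2021) after each arrival, and then passes cluster ids from old clusters to new ones through three rules and a refinement phase. The analysis imports the approximation guarantee of Agreement and assembles eleven structural properties of its clusters. It then shows that these clusters neither merge nor split in one step, and follows them through time in seven further lemmas. Balkanski et al. (2025) extended the theorem to fair clustering and simplified its algorithm and analysis. To our knowledge, their approach also computes an offline clustering and then stabilizes it.

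**Our contributions.** We prove the theorem in full with a one-layer algorithm. It is deterministic, it is constant-competitive at all times (Theorem 3.3), and it reassigns each node at most $1+\log_2 n$ times (Theorem 3.4). Its running time matches that of the original.

The simplification is that a cluster id names a fixed set of nodes, which we call an *anchor*. Whether a node may use that id is decided once and never revisited. There is no offline subroutine to analyze, and no cluster has to be matched with a cluster from another time. Time appears only in the one-paragraph proof of the recourse bound. The proofs use no outside result.

Several ingredients have precedents.

- Anchors play the role of the *origin clusters* of Cohen-Addad et al. (2022), who also bound recourse through geometric growth.
- Growing clusters from neighborhoods, and analyzing them through the "good" nodes of an optimal solution, goes back to Bansal et al. (2004).
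- Following the first eligible center in a common order is the principle of Pivot (Ailon et al., 2008). Testing a candidate cluster by an average appears in Charikar et al. (2005).
- For metric weights and no recourse, Davies et al. (2026) test density at powers of two, and rank clusters by size class and then by seniority. We use the same ranking.
- Braverman et al. (2026) use the fact that few outside nodes are adjacent to half of an almost-clique, as we do in Lemma 3.1.

## 2. Problem Definition

The input is a complete graph whose edges are signed positive or negative. Its nodes arrive in an arbitrary order $v_1,\dots,v_n$, and at time $t$ the algorithm knows the signed graph $G_t$ induced by $V_t=\{v_1,\dots,v_t\}$. We write $N_t(u)$ for the set consisting of **$u$ itself** and its positive neighbors in $G_t$. The *earliest* nodes of a set are those that arrived first.

At time $t$ the algorithm outputs an assignment $f_t:V_t\to\mathbb Z$ of cluster ids. A *disagreement* is a positive edge whose endpoints have different ids, or a negative edge whose endpoints have the same id. Let $\operatorname{cost}(f_t)$ be the number of disagreements, and let $\mathrm{OPT}_t$ be the least cost of any assignment on $G_t$.

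An algorithm is *$c$-competitive* if $\operatorname{cost}(f_t)\le c\cdot\mathrm{OPT}_t$ on every input and at every time $t$. The *recourse* $r(u)$ of a node $u=v_i$ is the number of times $t>i$ with $f_t(u)\ne f_{t-1}(u)$.

## 3. Algorithm

The algorithm rests on two definitions, both of which refer to the current graph $G_t$.

**Definition 1 (Anchor).** A set $S$ of size $s\in\{1,2,4,8,\dots\}$ is an *anchor* if it consists of the $s$ earliest nodes of $N_t(p)$ for some node $p$, and it contains at most $s^2/12$ negative edges.

**Definition 2 (Admission).** A node $u$ *supports* an anchor $S$ if $|N_t(u)\cap S|\ge |S|/2$. The anchor *admits* its $4|S|$ earliest supporters, or all of its supporters if it has fewer.

A new node comes last in the arrival order and changes no existing sign, so an anchor remains an anchor forever. Anchors may overlap arbitrarily.

> **Algorithm 1** ANCHORS
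>
> Start with an empty list $L$. On the arrival of $v_t$:
>
> 1. Append to $L$, in any order, the anchors that are not yet listed.
> 2. Rank the anchors by decreasing size, breaking ties in favor of the one listed first.
> 3. Assign each node $u\in V_t$ to the highest-ranked anchor that admits it, and let $f_t(u)$ be the position of that anchor in $L$. A node $v_i$ that no anchor admits gets the private id $-i$.

**Algorithm intuition.** Suppose that an optimal cluster $K$ is close to an isolated clique. A dense set that is not much smaller than $K$ cannot straddle the boundary of $K$. The typical nodes of $K$ therefore support exactly the same large anchors, and they all choose the same one. Every other node has a degree that the optimum can pay for. The limit of $4|S|$ admissions ensures that we pay only a constant times that degree.

### 3.1. Bounding the competitive ratio

Fix a time $t$, drop it from the notation, and fix an optimal clustering. For an optimal cluster $K$ and a node $u\in K$, put
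$$\operatorname{err}(u)=|N(u)\triangle K|,\qquad \operatorname{err}(K)=\sum_{w\in K}\operatorname{err}(w).$$
Thus $\operatorname{err}(u)$ counts the disagreements of the optimum at $u$, and $\sum_u\operatorname{err}(u)=2\,\mathrm{OPT}$. The quantity $\operatorname{err}(K)$ counts each positive edge leaving $K$ once and each negative edge inside $K$ twice.

Call $u\in K$ *good* if $\operatorname{err}(u)\le |K|/100$ and $\operatorname{err}(K)\le |K|^2/100$, and *bad* otherwise. For every good $u\in K$ and every $s\ge |K|/3$,
$$\operatorname{err}(u)\le 0.03\,s\qquad\text{and}\qquad \operatorname{err}(K)\le 0.09\,s^2. \tag{1}$$

**Lemma 3.1.** *Let $K$ be an optimal cluster, and let $S$ be an anchor of size $s\ge|K|/3$ that is supported by some good node of $K$. Then $|S\cap K|>3s/4$, and $S$ admits every good node of $K$.*

*Proof.* Let $a=|S\cap K|$. The good supporter $v$ gives $a\ge s/2-\operatorname{err}(v)>s/4$. Every pair with one node in $S\cap K$ and the other in $S\setminus K$ is a negative edge inside $S$ or a positive edge leaving $K$. Hence, by (1),
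$$a(s-a)\le \frac{s^2}{12}+0.09\,s^2<\frac{3s^2}{16}.$$
Since $x(s-x)\ge 3s^2/16$ for all $x\in[s/4,3s/4]$, we get $a>3s/4$.

Every good $u\in K$ now supports $S$, because $|N(u)\cap S|\ge a-\operatorname{err}(u)>s/2$.

It remains to count the supporters. As $|S\setminus K|<s/4$, a supporter outside $K$ has more than $s/4$ positive edges into $K$. There are thus at most $\operatorname{err}(K)/(s/4)<s$ supporters outside $K$. In total $S$ has fewer than $|K|+s\le4s$ supporters, so it admits all of them. □

**Lemma 3.2.** *Let $K$ be an optimal cluster that contains a good node. Then all good nodes of $K$ are assigned to the same anchor, and more than three quarters of that anchor lies in $K$.*

*Proof.* Take a good node $v\in K$. Let $s$ be the largest power of two with $s\le|N(v)|$, and let $S$ consist of the $s$ earliest nodes of $N(v)$. Then $s>|N(v)|/2\ge 0.99|K|/2>|K|/3$. A negative edge inside $S$ either lies inside $K$ or has an endpoint in $N(v)\setminus K$. By (1), the number of such edges is at most
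$$\operatorname{err}(K)/2+\operatorname{err}(v)\cdot s\le0.075\,s^2<s^2/12.$$
So $S$ is an anchor. The node $v$ supports it, and is therefore admitted by Lemma 3.1.

Let $S^*$ be the highest-ranked anchor that admits at least one good node of $K$. Then $|S^*|\ge s>|K|/3$. By Lemma 3.1, more than three quarters of $S^*$ lies in $K$, and $S^*$ admits every good node of $K$. No higher-ranked anchor admits any of these nodes, so all of them are assigned to $S^*$. □

**Theorem 3.3.** *Algorithm 1 is constant-competitive: $\operatorname{cost}(f_t)\le 3619\cdot\mathrm{OPT}_t$ at every time $t$.*

*Proof.* An anchor cannot have more than three quarters of its nodes in each of two disjoint clusters. By Lemma 3.2, two good nodes therefore share an id if and only if they share an optimal cluster. So at most $\mathrm{OPT}$ disagreements have two good endpoints.

Now let $u$ be a bad node, with optimal cluster $K$. Either $u$ has a private id, or it is assigned to an anchor $S$ that it supports, and then at most $4|S|\le8|N(u)|$ nodes have its id. It also has fewer than $|N(u)|$ positive edges. Hence $u$ lies in at most $9|N(u)|$ disagreements.

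Since $u$ is bad, $|K|<100\operatorname{err}(u)$ or $|K|<100\operatorname{err}(K)/|K|$. In either case,
$$|N(u)|\le|K|+\operatorname{err}(u)\le 101\operatorname{err}(u)+100\,\frac{\operatorname{err}(K)}{|K|}.$$
Summed over all nodes, the right-hand side equals $201\cdot2\,\mathrm{OPT}$. The total cost is thus at most $(1+9\cdot402)\,\mathrm{OPT}=3619\,\mathrm{OPT}$. □

### 3.2. Bounding the recourse

**Theorem 3.4.** *Under Algorithm 1, every node $u$ has recourse $r(u)\le1+\log_2 n$.*

*Proof.* Whether an anchor $S$ admits $u$ depends only on which nodes, up to and including $u$ in the arrival order, support $S$. Once $u$ has arrived and $S$ is listed, the answer never changes. Neither does the relative rank of two listed anchors. So $u$ changes its id only by moving to an anchor that has just been listed. That anchor loses ties against all older ones, so it is strictly larger than the previous anchor of $u$, if there was one. Anchors have at most $1+\log_2 n$ possible sizes. □

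**Running time.** Let $m$ be the final number of positive edges, and store the signs in a matrix. The candidate anchors coming from a node $p$ have total size less than $2|N_n(p)|$, so all candidates together have total size $O(n+m)$. A candidate $S$ needs one density test, taking time $O(|S|^2)$. If it passes, it needs one support test per node, taking time $O(n|S|)$ in total, and a counter of supporters. Duplicates need not be detected, since a second copy of an anchor is never chosen. The whole sequence therefore takes time $O(n(n+m))$, as in Cohen-Addad et al. (2022).

## 4. Lower Bound

For completeness we include the matching lower bound. Both the statement and the construction are due to Cohen-Addad et al. (2022).

**Lemma 4.1.** *Let $c\ge1$ and $n\ge2$. For every deterministic $c$-competitive algorithm, there is an input with at most $n$ nodes on which some node has recourse at least $\frac12\lfloor\log_{7c}(n/2)\rfloor$.*

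*Proof.* Start with a positive edge $uv$. The optimum is zero, so $u$ and $v$ must share an id. Then proceed in phases. If a phase begins with $k$ nodes, set $M=\lfloor2ck\rfloor+1\le3ck$.

- An odd phase adds two positive cliques of size $M$, one joined positively to $u$ and the other to $v$.
- An even phase adds one positive clique of size $M$, joined positively to both.

All other edges are negative.

At the end of a phase, consider placing $u$ and $v$ with their newest cliques and leaving each older clique on its own. This costs at most $2k$, so the algorithm pays less than $M$. It therefore cannot split a positive clique on more than $M$ nodes, and it cannot merge two new cliques. Hence $u$ and $v$ are apart after each odd phase and together after each even phase, and every phase changes the id of one of them.

A phase multiplies the number of nodes by at most $7c$, so $\lfloor\log_{7c}(n/2)\rfloor$ phases fit within $n$ nodes. □

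**Remark.** Anchors also match the dependence on $c$. For an integer $b\ge2$, take anchor sizes to be powers of $b$ and admit $(2b+1)|S|$ supporters. In Section 3.1, replace $|K|/3$ by $|K|/(2b)$ and $100$ by $50b^2$. Then (1) still holds, and the same proofs give competitive ratio $O(b^3)$ and recourse $1+\log_b n$. So for every sufficiently large $c$, ratio $c$ is achievable with recourse $O(1+\log n/\log c)$.

## Conclusions and Future Work

A fixed ranking of dense neighborhood prefixes suffices to maintain a constant approximation with optimal recourse. We chose the constants for ease of checking and have not evaluated the algorithm experimentally. It would be interesting to know whether an equally short argument can bring the competitive ratio close to the best offline guarantees.
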